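# A Short Convergence Proof for the Alternating MDM Algorithm

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kaown and Liu compute the distance between the convex hulls of two finite sets by taking Mitchell–Dem'yanov–Malozemov (MDM) steps, with exact line search, in each hull in turn. Their main theorem says that the difference of the two iterates converges to the shortest vector between the hulls. We give a short, self-contained proof. The idea is to add up the optimality violations of the points in use, ignoring their weights. Each iteration shrinks this sum by a fixed factor, up to an error proportional to the distance moved. The proof allows any starting point, any tie-breaking, and intersecting hulls. It also shows that the iterates eventually stay on the optimal faces and, combined with Hoffman's error bound, that they converge linearly.**

## I. INTRODUCTION

The distance between two polytopes is needed in collision detection and in the training of maximum margin classifiers. Let $X=\{x_1,\dots,x_m\}$ and $Y=\{y_1,\dots,y_n\}$ be nonempty finite sets in $\mathbb R^l$, with convex hulls $U$ and $V$. The nearest point problem, in the Euclidean norm, is

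$$\min\{\|u-v\| : u\in U,\ v\in V\}. \tag{NPP}$$

The compact convex set $Z=U-V$ has a unique point $w^*$ of least norm. A pair $(u^*,v^*)\in U\times V$ solves NPP exactly when $u^*-v^*=w^*$.

The MDM algorithm [10] handles the case $V=\{0\}$. Kaown and Liu [5] extended it to two hulls by alternating between them, and called the method ALT-MDM. Their main result [5, Theorem 3] is that the iterates satisfy $u_k-v_k\to w^*$.

The difficulty is that an MDM step takes weight from one point, and that point may have almost none to give. The step then barely reduces the distance, even far from the solution. We measure progress by a quantity that ignores the sizes of the weights, so that emptying a point counts in full however little it carried. This quantity $\sigma_k$ satisfies

$$\|u_k-v_k-w^*\|^2\le\sigma_k,\qquad \sigma_{k+1}\le\Big(1-\frac1{m+n+1}\Big)\sigma_k+o(1),$$

and the theorem follows. There is no need to count exceptional steps, extract a convergent subsequence, or argue by contradiction.

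Section II recalls the MDM step and earlier convergence arguments. Section III states the algorithm and contains the whole proof. Section IV derives a linear rate, and Section V concludes.

## II. SOME EARLIER WORK

### A. The MDM Step

A point $u=\sum_i\alpha_ix_i\in U$ is stored together with its weights, which are nonnegative and sum to one. An index $i$ is *active* if $\alpha_i>0$.

**One MDM step from $u$ toward a target $v$**

1) Choose $p$ maximizing $\langle x_i,u-v\rangle$ over the active indices, and $q$ minimizing it over all indices.
2) Choose $\lambda\in[0,\alpha_p]$ minimizing $\|u+\lambda(x_q-x_p)-v\|$.
3) Subtract $\lambda$ from $\alpha_p$ and add it to $\alpha_q$. The new point is $u+\lambda(x_q-x_p)$.

Ties are broken arbitrarily. The step is *clipped* if $\lambda=\alpha_p$. A step in $V$ is defined in the same way, using the points $y_j$.

### B. The Argument of Kaown and Liu

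The argument in [5] is modeled on [10]. It starts from formulas for the step lengths and shows that the optimality gaps, each multiplied by the weight available to move, tend to zero. A further theorem removes those weights and gives a vanishing gap along a subsequence. A last lemma passes to the whole sequence. The proofs of these three statements are deferred to a manuscript, and our comparison is with the outline printed in [5]. Convergence is also treated in Kaown's dissertation [4].

### C. Other Treatments of Clipped Steps

López and Dorronsoro [8] gave a simplified common convergence proof, for disjoint hulls, covering MDM, the Gilbert–Schlesinger–Kozinec algorithm, and sequential minimal optimization (SMO). Their proof for SMO in [9] bounds the number of consecutive clipped steps and then works along a subsequence. Lacoste-Julien and Jaggi [6] proved a linear rate for the pairwise Frank–Wolfe method, which generalizes MDM, using a factorial bound on runs of clipped steps.

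Such counts do not carry over directly to ALT-MDM, because an unclipped step in one hull says nothing about the gap in the other. Osokin et al. [11] point out the difficulty of extending the analysis to several blocks. Bomze, Rinaldi, and Zeffiro [2] overcome it for a modified method that keeps the gradient fixed during a chain of short steps. We also hold the gradient fixed for a moment, but only within an estimate.

The closest idea we know is in Lin's analysis of decomposition methods for support vector machines [7]. Since the steps tend to zero, long stretches of iterates stay near a given limit point. Counting violating indices along such a stretch contradicts the assumption that the limit point is not optimal. Our $\sigma_k$ can be viewed as a real-valued substitute for that count, defined without reference to a limit point.

Lemma 1 below is a standard descent estimate, and Lemma 2 is a weakened form of the classical gap estimate of [10]. The contribution is the unweighted sum and its contraction in Lemma 3, which we have not seen elsewhere.

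## III. THE ALGORITHM AND ITS CONVERGENCE

**Algorithm ALT-MDM [5]**

0) Choose any $u_0\in U$ and $v_0\in V$, with any weights representing them. Set $k=0$.
1) Obtain $u_{k+1}$ by one MDM step in $U$ from $u_k$ toward $v_k$.
2) Obtain $v_{k+1}$ by one MDM step in $V$ from $v_k$ toward $u_{k+1}$.
3) Increase $k$ by one and return to Step 1).

The line searches displayed in [5] omit the subtraction of the target. The accompanying text and the step lengths in [5, Lemma 3] show that the version above is the intended one. We let the algorithm run indefinitely and return to its stopping test after Theorem 1.

Let $\alpha^{(k)}$ and $\beta^{(k)}$ be the weights of $u_k$ and $v_k$. Write

$$w_k=u_k-v_k,\qquad w_k'=u_{k+1}-v_k.$$

The two steps of iteration $k$ have lengths

$$a_k=\|w_k'-w_k\|,\qquad b_k=\|w_{k+1}-w_k'\|,$$

and we put $r_k=a_k+b_k$.

We use one elementary fact. If $\bar z$ has least norm in a convex set and $z$ is any point of that set, then

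$$\langle\bar z,z-\bar z\rangle\ge0,\quad\text{equivalently}\quad\|z-\bar z\|^2\le\|z\|^2-\|\bar z\|^2. \tag{1}$$

Indeed, $\|\bar z+t(z-\bar z)\|^2$ has a nonnegative derivative at $t=0$.

**Lemma 1:** $r_k^2\le2(\|w_k\|^2-\|w_{k+1}\|^2)$. In particular, $r_k\to0$.

*Proof:* The point $w_k'$ has least norm on a segment containing $w_k$, and $w_{k+1}$ has least norm on a segment containing $w_k'$. Applying (1) twice gives
$$\tfrac12r_k^2\le a_k^2+b_k^2\le\|w_k\|^2-\|w_{k+1}\|^2.$$
The right side telescopes, so $\sum_k r_k^2<\infty$. ∎

Let $D$ be the larger of the diameters of $X$ and $Y$, and let $N=m+n+1$. For $w\in\mathbb R^l$, define the *violations*

$$e_i(w)=\max_{s}\langle x_i-x_s,w\rangle,\qquad f_j(w)=\max_{s}\langle y_j-y_s,-w\rangle.$$

Each is nonnegative. Each is also $D$-Lipschitz in $w$, being a maximum of $D$-Lipschitz functions. Sum them over the active indices, without weights:

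$$E_k(w)=\sum_{i:\ \alpha_i^{(k)}>0}e_i(w),\qquad F_k(w)=\sum_{j:\ \beta_j^{(k)}>0}f_j(w),$$

$$\sigma_k=E_k(w_k)+F_k(w_k).$$

**Lemma 2:** $\|w_k-w^*\|^2\le\sigma_k$.

*Proof:* Let $\alpha^*,\beta^*$ be weights of any solution of NPP. The numbers $e_i(w_k)$ differ from $\langle x_i,w_k\rangle$ by a constant independent of $i$, and $\sum_i(\alpha_i^{(k)}-\alpha_i^*)=0$. The same applies to $f_j(w_k)$ and $\langle y_j,-w_k\rangle$. Therefore

$$\langle w_k,w_k-w^*\rangle=\sum_i(\alpha_i^{(k)}-\alpha_i^*)e_i(w_k)+\sum_j(\beta_j^{(k)}-\beta_j^*)f_j(w_k). \tag{2}$$

The left side is at least $\|w_k-w^*\|^2$, by (1) applied to $Z$. On the right, each coefficient is at most $1$ for an active index and at most $0$ for an inactive one. ∎

The next lemma is the heart of the proof. It holds at every iteration, whether or not the steps are clipped.

**Lemma 3:** $\sigma_{k+1}\le(1-1/N)\,\sigma_k+ND\,r_k$.

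*Proof:* Let $p,q,\lambda$ be the choices made in the step in $U$. We first show that

$$E_{k+1}(w_k)\le E_k(w_k)-e_p(w_k)+Da_k. \tag{3}$$

Only the weights of $p$ and $q$ can change, and $e_q(w_k)=0$. It is therefore enough to show that $p$ contributes at most $Da_k$ to the left side. If the step is clipped, then $p$ becomes inactive or equals $q$, so it contributes nothing. Otherwise the search segment continues beyond $w_k'$ in the direction $x_q-x_p$. Then (1) gives $\langle x_p-x_q,w_k'\rangle\le0$, and

$$e_p(w_k)=\langle x_p-x_q,w_k\rangle\le\langle x_p-x_q,w_k-w_k'\rangle\le Da_k.$$

This proves (3).

By the choice of $p$, the number $e_p(w_k)$ is the largest of the fewer than $N$ terms of $E_k(w_k)$. Hence

$$E_{k+1}(w_k)\le(1-1/N)E_k(w_k)+Da_k. \tag{4}$$

The same argument applies to the step in $V$, where the current point minus the target is $-w_k'$. It gives

$$F_{k+1}(w_k')\le(1-1/N)F_k(w_k')+Db_k. \tag{5}$$

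Now use the Lipschitz bound on each violation. Replacing $w_k$ by $w_{k+1}$ on the left of (4) costs at most $mDr_k$. Replacing $w_k'$ by $w_{k+1}$ on the left of (5), and by $w_k$ on its right, costs at most $nDb_k+nDa_k=nDr_k$. Adding the two resulting inequalities proves the lemma. ∎

We can now prove the main theorem of [5].

**Theorem 1:** In every run of ALT-MDM, $\sigma_k\to0$ and $u_k-v_k\to u^*-v^*$, where $(u^*,v^*)$ is any solution of NPP.

*Proof:* Since $0\le\sigma_k\le ND\|w_k\|\le ND\|w_0\|$, the number $S=\limsup_k\sigma_k$ is finite and nonnegative. Lemmas 1 and 3 give $S\le(1-1/N)S$, so $S=0$. Lemma 2 then gives $w_k\to w^*$. ∎

The assumption $w^*\ne0$ made in [5] was not needed. The stopping test used there is $\Delta_k\le\varepsilon$, where

$$\Delta_k=\max_{i:\ \alpha_i^{(k)}>0}e_i(w_k)+\max_{j:\ \beta_j^{(k)}>0}f_j(w_k).$$

Clearly $\Delta_k\le\sigma_k\le N\Delta_k$. Thus $\Delta_k\to0$ along the whole sequence, which strengthens [5, Theorem 2]. For every $\varepsilon>0$ the test is met after finitely many iterations, and whenever it is met, $\|w_k-w^*\|^2\le N\varepsilon$.

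Because $\sigma_k$ ignores the weights, the statement about optimal faces [5, Theorem 4] also follows at once.

**Theorem 2:** Let $(u^*,v^*)$ solve NPP. In every run of ALT-MDM, for all sufficiently large $k$,

$$\langle u_k,w^*\rangle=\langle u^*,w^*\rangle\quad\text{and}\quad\langle v_k,w^*\rangle=\langle v^*,w^*\rangle.$$

*Proof:* If $i$ is active for infinitely many $k$, then $e_i(w_k)\le\sigma_k$ for those $k$, and Theorem 1 gives $e_i(w^*)=0$. So for large $k$ every active $x_i$ minimizes $\langle\cdot,w^*\rangle$ over $U$, and hence so does $u_k$. The point $u^*$ is also a minimizer, by (1) with $\bar z=w^*$ and $z=u-v^*$ for $u\in U$. The argument for $V$ is the same, with $-w^*$ in place of $w^*$. ∎

## IV. RATE OF CONVERGENCE

Lemma 3 also yields a rate. This section alone uses an outside result, Hoffman's error bound [3]: for a consistent finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of that point's vector of constraint violations. The constant depends only on the system and the norms. Beck and Shtern [1] used this bound for the same purpose in their study of Frank–Wolfe methods with away steps.

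Apply it to the system

$$\alpha\ge0,\quad\beta\ge0,\quad\sum_i\alpha_i=\sum_j\beta_j=1,\quad\sum_i\alpha_ix_i-\sum_j\beta_jy_j=w^*.$$

The weights $(\alpha^{(k)},\beta^{(k)})$ can violate only the last equation. So there is $H>0$, depending only on $X$ and $Y$, such that they lie within $H\|w_k-w^*\|$ of some optimal weights in the maximum norm.

**Theorem 3:** With $H$ as above, put

$$c=2N^3D^2,\qquad\rho=1-\frac1{N(1+cH^2)}.$$

In every run of ALT-MDM and for all $k\ge0$,

$$\|w_k-w^*\|^2\le H^2\sigma_k^2\le H^2(1+cH^2)\,\sigma_0^2\,\rho^k.$$

Moreover, $u_k$ and $v_k$ each converge at a geometric rate, and their limits solve NPP.

*Proof:* Put $d_k=\|w_k-w^*\|$ and $h_k=\|w_k\|^2-\|w^*\|^2$. Use the optimal weights just described in (2), and discard the inactive terms, which are nonpositive. This gives $\langle w_k,w_k-w^*\rangle\le Hd_k\sigma_k$. Together with (1),

$$d_k^2\le h_k=2\langle w_k,w_k-w^*\rangle-d_k^2\le2Hd_k\sigma_k-d_k^2\le H^2\sigma_k^2. \tag{6}$$

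Lemma 3 bounds $\sigma_{k+1}$ by a convex combination of $\sigma_k$ and $N^2Dr_k$. By convexity of the square and Lemma 1,

$$\sigma_{k+1}^2\le(1-1/N)\sigma_k^2+N^3D^2r_k^2\le(1-1/N)\sigma_k^2+c(h_k-h_{k+1}).$$

Thus $L_k=\sigma_k^2+ch_k$ satisfies $L_{k+1}\le L_k-\sigma_k^2/N$. By (6), $\sigma_k^2\le L_k\le(1+cH^2)\sigma_k^2$. Hence $L_{k+1}\le\rho L_k$, and the stated bounds follow.

Finally, $r_k^2\le2h_k\le2H^2\sigma_k^2$, so the step lengths are bounded by a convergent geometric series. Both $u_k$ and $v_k$ therefore converge geometrically. Their limits lie in $U$ and $V$ and differ by $w^*$. ∎

The constant $H$ can be large, and we do not claim that this rate is sharp.

## V. CONCLUSIONS

An MDM step gives weight to a point with zero violation. It takes that weight from the worst active point, which is either emptied or had a violation of at most $D$ times the step length. The unweighted sum of the active violations therefore contracts up to a vanishing error, and this proves that ALT-MDM converges. The same sum shows that the stopping test is eventually met and that the iterates settle on the optimal faces. With Hoffman's bound it also gives a linear rate.

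## REFERENCES

[1] A. Beck and S. Shtern, "Linearly convergent away-step conditional gradient for non-strongly convex functions", *Math. Program.*, vol. 164, pp. 1-27, 2017.

[2] I. Bomze, F. Rinaldi, and D. Zeffiro, "Projection free methods on product domains", arXiv:2302.04839, 2023.

[3] A. J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263-265, 1952.

[4] D. Kaown, *A New Algorithm for Finding the Minimum Distance between Two Convex Hulls*, Ph.D. dissertation, University of North Texas, 2009.

[5] D. Kaown and J. Liu, "A fast geometric algorithm for finding the minimum distance between two convex hulls", *Proc. Joint 48th IEEE Conference on Decision and Control and 28th Chinese Control Conference*, Shanghai, 2009.

[6] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank-Wolfe optimization variants", *Advances in Neural Information Processing Systems 28*, 2015; arXiv:1511.05932.

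[7] C.-J. Lin, "On the convergence of the decomposition method for support vector machines", *IEEE Trans. Neural Networks*, vol. 12, pp. 1288-1298, 2001.

[8] J. López and J. R. Dorronsoro, "A common framework for the convergence of the GSK, MDM and SMO algorithms", *Proc. ICANN 2010*, Lecture Notes in Computer Science, vol. 6353, 2010.

[9] J. López and J. R. Dorronsoro, "Simple proof of convergence of the SMO algorithm for different SVM variants", *IEEE Trans. Neural Networks and Learning Systems*, vol. 23, pp. 1142-1147, 2012.

[10] B. F. Mitchell, V. F. Dem'yanov, and V. N. Malozemov, "Finding the point of a polyhedron closest to the origin", *SIAM J. Control*, vol. 12, pp. 19-26, 1974.

[11] A. Osokin, J.-B. Alayrac, I. Lukasewitz, P. K. Dokania, and S. Lacoste-Julien, "Minding the gaps for block Frank-Wolfe optimization of structured SVMs", *Proc. International Conference on Machine Learning*, 2016; arXiv:1605.09346.
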